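# Nonlinear Preconditioning without a Reference Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual space preconditioning, introduced by Maddison, Paulin, Teh, and Doucet [15], gives linear convergence on degenerate convex functions once a suitable reference function has been designed. We give a first-order method that needs no such design. We assume that each sublevel set has a sign-invariant norm in which the objective has condition number at most $\kappa$, for a fixed Hölder exponent. The norms are unknown and may change with the level. Given $\kappa$, the exponent, and a bound on the initial error, the method halves its error bound every $O(\kappa^2\log(2d\kappa))$ oracle calls after a start-up phase, using $O(d)$ memory in dimension $d$. For exponent two, the square is unavoidable. In dimension polynomial in $\kappa$, every randomized method needs $\Omega(\kappa^2/\log^2\kappa)$ calls, although $O(\kappa)$ suffice when the norms are known.

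The assumption holds with $\kappa$ independent of $d$ for coercive convex polynomials of bounded degree, and for coercive convex functions with symmetry coefficient bounded below, under either of two conditions. The first is that the sublevel sets are sign-symmetric about the minimizer up to a bounded factor. The second is that each Hessian is within a bounded factor of a diagonal matrix, which may vary arbitrarily from point to point.

## 1 Introduction

### 1.1 Setup and method

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x_\star$, minimum $f_\star$, and compact sublevel sets

$$S_\Delta=\{x: f(x)\le f_\star+\Delta\}.$$

An oracle call returns $f(x)$ and $\nabla f(x)$. We write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Subscripts $i$ denote coordinates, and $|v|$ and inequalities between vectors are understood coordinatewise.

The dual preconditioned scheme of [15] repeats the update

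$$x\leftarrow x-\tfrac1{L_k}\nabla k(\nabla f(x)).\tag{1}$$

It converges linearly if the reference function $k$ is smooth and strongly convex relative to the conjugate $f^*$. This permits a singular Hessian at $x_\star$ without knowledge of where $x_\star$ is. However, the user must know the shape of $f$ at every scale, and [15] identifies the design of $k$ as the main obstacle to using the scheme. We ask whether that knowledge can be replaced by oracle calls, and at what price.

Some restriction is needed, since for Legendre $f$ an affine shift of $f^*$ is always a perfect reference function. We fix the coordinate axes and allow every geometry that is invariant under changes of sign. A norm is *absolute* if $\|v\|$ depends only on $|v|$. Examples are weighted $\ell_p$ norms, Orlicz norms, overlapping group norms, and their nestings. In its simplest form, our assumption is that for every $\Delta>0$ some absolute norm satisfies

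$$\operatorname{diam}S_\Delta\le1,\qquad D_f(x+w,x)\le\kappa\Delta\|w\|^2\quad\text{for }x\in S_\Delta,\ \kappa\|w\|^2\le1.\tag{2}$$

Definition 2.1 replaces the exponent $2$ by any $b\in(1,2]$. If $P\preceq\nabla^2f\preceq\chi P$ for a fixed diagonal $P\succ0$, then (2) holds with $\kappa=4\chi$. In general the shape of the norm changes with $\Delta$, as it must for $x_1^2+x_2^4$.

When the norm is known, steps of type (1), with $k$ the dual norm, halve the error bound in $O(\kappa)$ calls. Our method finds a comparable step without the norm. It uses the parameters

$$\eta=576^{-1/(b-1)}\kappa^{-1},\qquad \lambda=\eta^{-1/b}.\tag{3}$$

> **Search$(x,p,\sigma,\Delta)$.** Here $p\in\{0,\nabla f(x)\}$ and $\sigma\in(0,\infty)^d$. Put $\delta=\eta\Delta/36$ and
> $$E(u)=D_f(x+u,x)+\eta D_f(x+\lambda u,x),\qquad J(u)=E(u)+\tfrac12\langle p,u\rangle.$$
> Choose $u$ with $|u|=\sigma$ and $u_i\,\partial_if(x)\le0$ for all $i$. Halve $u$ until $E(u)\le\delta/2$. Then, for $t=0,1,\dots$:
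>
> 1. If $-\langle p,u\rangle\ge3\delta$, return $u$ as a *step*.
> 2. If $t\ge1$ and every coordinate has been shrunk at least $t/4$ times, return $u$ as *stalled*.
> 3. For all $i$ simultaneously: if $u_i\,\partial_iJ(u)\ge\delta/(8d)$, *shrink* $u_i$ by the factor $1-\eta$. Otherwise multiply it by $1+\eta$.

> **Descent without a reference function.** Given $x^0$ and $\Delta_0\ge f(x^0)-f_\star$, set $x=x^0$, $\Delta=\Delta_0$, and $\sigma=(1,\dots,1)$. Repeat the following *epoch*.
>
> 1. Replace $\sigma$ by $|u|$, where $u$ is returned by Search$(x,0,\sigma,\Delta)$.
> 2. While Search$(x,\nabla f(x),\sigma,\Delta)$ returns a step $u$, replace $x$ by $x+u$.
> 3. Halve $\Delta$.

Two observations drive the method. First, no coordinate of the trial step can grow forever, so each is eventually shrunk a fixed fraction of the time. The gradients that caused the shrinking then dominate $\nabla f(x)$ coordinatewise, and hence in every absolute norm at once. Second, the distant probe $x+\lambda u$ is kept in a sublevel set, which forces $u$ to be short in the unknown norm.

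Our results are as follows.

- **Linear convergence** (Theorem 3.3). For fixed $b$, an epoch costs $O(\kappa^2\log(2d\kappa))$ calls. The scales of the coordinates enter only once, through a logarithm in the cost of the first search.
- **Optimality** (Theorem 4.1). For $b=2$ and dimension polynomial in $\kappa$, reducing the error bound by a factor of three takes $\Omega(\kappa^2/\log^2\kappa)$ calls. This holds for randomized methods and every local oracle. Up to logarithms, the complexity of a constant-factor reduction under (2) is therefore $\kappa^2$.
- **Scope** (Proposition 2.4 and Corollary 3.4). Suppose that $f$ is a polynomial, a sum of powers at least two of Euclidean norms, or has a positive symmetry coefficient. Then $\kappa$ is controlled by the degree, power, or coefficient together with the shape of the sublevel sets. For these $f$, this covers the dual conditions of [15] for every sign-symmetric $k$. It also covers the pointwise condition

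$$P(x)\preceq\nabla^2f(x)\preceq\chi P(x),\qquad P(x)\succeq0\text{ diagonal},\tag{4}$$

with no assumption on how $P(x)$ varies.

Condition (4) is preserved by sums and translations, and by conjugation when the Hessians are invertible. It can thus be checked one term at a time. We do not claim that the exponent of $\kappa$ is optimal within these subclasses.

Section 2 develops the condition number and sufficient conditions for it. Section 3 analyzes the method, Section 4 proves the lower bound, and Section 5 gives examples.

### 1.2 Related literature

Relative conditions in the primal space are due to Bauschke, Bolte, and Teboulle [4], who also defined the symmetry coefficient, and to Lu, Freund, and Nesterov [14]. The dual conditions of [15] were developed further in [13, 16]. These methods take the reference function as input. Iwade, Takahashi, and Takeda [9] adapt the step size in (1) and build a radial $k$ from a growth model chosen by the user. Kuruzov et al. [12] adapt to upper and lower curvature that changes with the level. Measuring smoothness in a norm fitted to a known feasible set goes back at least to d'Aspremont, Guzmán, and Jaggi [6].

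The closest work concerns a fixed unknown diagonal preconditioner, that is, (4) with constant $P\succ0$. Kunstner, Portella, Schmidt, and Harvey [11] obtain the rate $1-1/(\sqrt{2d}\,\chi)$, with a number of backtracking steps linear in $d$ up to logarithms. Gao et al. [7] approach the rate of the best fixed preconditioner asymptotically. For quadratics, Jambulapati et al. [10] find a near-optimal diagonal scaling with $\tilde O(\chi^{3/2})$ matrix-vector products. These bounds have a smaller power of $\chi$ than ours, but each concerns a single ellipsoidal geometry. Our geometry need not be ellipsoidal or fixed, and our dependence on $d$ is logarithmic.

Multiplicative adaptation of coordinate step sizes is the idea behind Rprop [17]. Our search also borrows from width-independent solvers for packing linear programs [1, 2]. The lower bound combines the locally smoothed maxima of Guzmán and Nemirovski [8] with hidden random partitions of the kind used by Balkanski and Singer [3].

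## 2 Convex analysis

### 2.1 Absolute norms and the condition number

A convex function $h$ is *sign-symmetric* if $h(v)$ depends only on $|v|$. In that case $|w|\le|v|$ implies $h(w)\le h(v)$, because $w$ is a convex combination of sign changes of $v$. Conjugates of sign-symmetric functions are sign-symmetric. In particular, an absolute norm and its dual $\|\cdot\|_*$ are both monotone in $|v|$.

**Definition 2.1.** Let $\kappa\ge1$ and $b\in(1,2]$. We say that $f$ is *$(\kappa,b)$-conditioned at level $\Delta$* if there is an absolute norm such that

1. $\|y-z\|\le1$ for all $y,z\in S_\Delta$;
2. $D_f(x+w,x)\le\kappa^{b-1}\|w\|^b\Delta$ whenever $x\in S_\Delta$ and $\kappa^{b-1}\|w\|^b\le1$.

Increasing $\kappa$ weakens the condition. The next lemma is the benchmark for a user who knows the norm.

**Lemma 2.1.** Let $f$ be $(\kappa,b)$-conditioned at level $\Delta$, let $k=\|\cdot\|_*$, and let $\eta$ be as in (3). Started in $S_\Delta$, the iteration $x\leftarrow x-\eta v$ with $v\in\partial k(\nabla f(x))$ reaches $S_{\Delta/2}$ within $\lceil2/\eta\rceil$ steps.

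*Proof.* For $x\in S_\Delta\setminus S_{\Delta/2}$ we have $\|\nabla f(x)\|_*\ge\langle\nabla f(x),x-x_\star\rangle>\Delta/2$. Since $\kappa^{b-1}\eta^b=\eta/576$, a step decreases $f$ by at least $\eta\Delta/2-\eta\Delta/576\ge\eta\Delta/4$. ∎

We verify Definition 2.1 by separating the behavior of $f$ along lines from the shape of its sublevel sets.

### 2.2 Regularity along lines

**Definition 2.2.** Let $M\ge1$ and $b\in(1,2]$. We say that $f$ is *$(M,b)$-regular* if, for all $\Delta>0$, $x,y\in S_\Delta$, and $|s|\le1/M$,

$$D_f(x+s(y-x),x)\le(M|s|)^b\Delta.$$

This property is affine invariant, so it places no limit on ill-conditioning. Recall that the symmetry coefficient [4] of $f$ is the largest $\alpha\in[0,1]$ such that $D_f(x,y)\ge\alpha D_f(y,x)$ for all $x,y$.

**Lemma 2.2.**

1. If $f$ has symmetry coefficient $\alpha>0$, it is $(24/\alpha,\,1+\alpha)$-regular.
2. If $f$ is a polynomial of degree $m$, it is $(2m^2,2)$-regular.
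3. If $f(x)=\langle q,x\rangle+\sum_j\|A_jx-c_j\|_2^{a_j}$ with $2\le a_j\le a$, it is $(8a,2)$-regular.

*Proof.* Let $v=y-x$ and $\varphi(s)=f(x+sv)-f_\star$. Then $\varphi\ge0$ everywhere and $\varphi\le\Delta$ on $[0,1]$.

*Part 1.* For any $z,h$, the function $\psi(s)=D_f(z+sh,z)$ satisfies $s\psi'(s)=\psi(s)+D_f(z,z+sh)$. Hence

$$(1+\alpha)\psi(s)\le s\psi'(s)\le(1+1/\alpha)\psi(s).$$

So on $s>0$, the ratio $\psi(s)/s^{1+\alpha}$ is nondecreasing and $\psi(s)/s^{1+1/\alpha}$ is nonincreasing.

Take $z=(x+y)/2$. Convexity gives $|\varphi'(1/2)|\le2\Delta$, and so $D_f(x,z)\le2\Delta$. The second monotonicity and $(1+\alpha)^{1+1/\alpha}\le4$ give $D_f(x-\alpha v/2,z)\le8\Delta$. Therefore $\varphi(-\alpha/2)\le11\Delta$, and

$$D_f(x+\tfrac\alpha2v,x)+D_f(x-\tfrac\alpha2v,x)=\varphi(\tfrac\alpha2)+\varphi(-\tfrac\alpha2)-2\varphi(0)\le12\Delta.$$

The first monotonicity now yields $D_f(x+sv,x)\le12(2|s|/\alpha)^{1+\alpha}\Delta$ for $|s|\le\alpha/2$, which suffices.

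*Part 2.* Let $Q$ be a polynomial of degree at most $m$ with $|Q|\le1$ on $[0,1]$. Markov's inequality states that $|Q'|\le2m^2$ on $[0,1]$. Chebyshev's growth bound gives $|Q(-s)|\le\cosh(2m\sqrt s)$ for $s\ge0$. See [5, Section 5.1] for both.

Applying Markov's inequality to $\varphi-\Delta/2$ and then to $\varphi'$ gives $|\varphi''|\le2m^4\Delta$ on $[0,1]$. Since $\cosh2<4$, we get $|\varphi''|\le8m^4\Delta$ on $[-m^{-2},1]$. Integrating twice proves the claim.

*Part 3.* Consider one term $\varphi_j(s)=\|z+s\zeta\|_2^{a_j}$, and let $Z=\max(\|z\|_2,\|z+\zeta\|_2)\ge\|\zeta\|_2/2$. For $e\ge0$ we have the identity

$$2\big\langle\|z'\|_2^ez'-\|z\|_2^ez,\ z'-z\big\rangle=(\|z'\|_2^e+\|z\|_2^e)\|z'-z\|_2^2+(\|z'\|_2^e-\|z\|_2^e)(\|z'\|_2^2-\|z\|_2^2).$$

The last term is nonnegative, so $\varphi_j'(1)-\varphi_j'(0)\ge\frac12a_jZ^{a_j-2}\|\zeta\|_2^2$. For $|s|\le1/(4a)$ it follows that

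$$\varphi_j''(s)\le a_j(a_j-1)\big((1+2|s|)Z\big)^{a_j-2}\|\zeta\|_2^2\le4a\big(\varphi_j'(1)-\varphi_j'(0)\big).$$

Put $V=\varphi'(1)-\varphi'(0)$. Summing over $j$ gives $D_f(x+sv,x)\le2as^2V$ for these $s$, and the same bound holds with $x$ and $y$ exchanged. At $s=1/(8a)$,

$$0\le\varphi(s)+\varphi(1-s)\le2\Delta-sV+4as^2V=2\Delta-sV/2.$$

Thus $V\le32a\Delta$, and $D_f(x+sv,x)\le(8as)^2\Delta$ for $|s|\le1/(8a)$. ∎

### 2.3 Sublevel sets and pointwise conditioning

**Definition 2.3.** Let $K\ge1$. We say that $f$ is *$K$-balanced* if $f(x_\star+w/K)\le f(x_\star+v)$ whenever $|w|\le|v|$.

This condition involves no derivatives. It follows from either kind of relative condition with a sign-symmetric reference function, centered at $x_\star$ in the primal case. Write $f_c(v)=f(x_\star+v)-f_\star$.

**Lemma 2.3.** Let $0<\mu\le L$. Each of the following implies that $f$ is $(L/\mu)$-balanced.

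1. $\mu h\le f_c\le Lh$ for a sign-symmetric convex $h$.
2. $f^*$ is finite and differentiable, and $\mu D_{f^*}\le D_k\le LD_{f^*}$ for a differentiable, sign-symmetric convex $k$.

*Proof.* Let $|w|\le|v|$. In the first case $h(0)=0$, so

$$f_c(\mu w/L)\le Lh(\mu w/L)\le\mu h(w)\le\mu h(v)\le f_c(v).$$

In the second case, normalize $k(0)=0$. Then $D_k(\cdot,0)=k$ and $D_{f^*}(\cdot,0)=f_c^*$, so $k/L\le f_c^*\le k/\mu$. Conjugation gives $k^*(\mu v)/\mu\le f_c(v)\le k^*(Lv)/L$ for all $v$. Hence $f_c(\mu w/L)\le k^*(\mu w)/L\le k^*(\mu v)/L\le f_c(v)$. ∎

**Proposition 2.4.** Let $f$ be $(M,b)$-regular. Then $f$ is $(\kappa,b)$-conditioned at every level, with

1. $\kappa=(2MK)^{b/(b-1)}$, if $f$ is $K$-balanced;
2. $\kappa=(4M\sqrt\chi)^{b/(b-1)}$, if $f$ is $C^2$ and satisfies (4) everywhere with $\chi\ge1$.

*Proof.* Fix $\Delta$ and $x\in S_\Delta$, and let $B=S_\Delta-S_\Delta$. The vector $s(y-z)$ is the average of $2s(y-x)$ and $-2s(z-x)$. Regularity and convexity therefore give

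$$D_f(x+sv,x)\le(2M|s|)^b\Delta\qquad\text{for }v\in B,\ |s|\le1/(2M).\tag{5}$$

For a compact convex set $Q$ with $0$ in its interior, let $\widehat Q$ be the convex hull of $\{w:|w|\le|v|\text{ for some }v\in Q\}$. It is the unit ball of an absolute norm.

*Part 1.* Let $Q=S_\Delta-x_\star$. Balance gives $\widehat Q\subseteq KQ$, so $B\subseteq2\widehat Q=\widehat Q-\widehat Q\subseteq KB$. Take the norm with unit ball $2\widehat Q$, and apply (5) with $s=K\|w\|$.

*Part 2.* For all $v,w$,

$$f(x+v)+f(x-v)-f(x+w)-f(x-w)=\int_0^1\!\!\int_0^1\big(v^\top H_{r,t}v-w^\top H_{r,t}w\big)\,dr\,dt,$$

where $H_{r,t}=\nabla^2f\big(x-v+r(v-w)+t(v+w)\big)$. If $\sqrt\chi\,|w|\le|v|$, then (4) makes the integrand nonnegative, whatever the matrices $P$ are. Consequently

$$D_f(x+w,x)\le D_f(x+v,x)+D_f(x-v,x)\qquad\text{if }\sqrt\chi\,|w|\le|v|.\tag{6}$$

Let $|w|\le|v|$ with $v\in B$, and let $0\le s\le1/(4M\sqrt\chi)$. By (5) and (6),

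$$D_f(x+sw,x)\le2(2M\sqrt\chi\,s)^b\Delta\le(4M\sqrt\chi\,s)^b\Delta.$$

By convexity this extends to all $w\in\widehat B$. Take the norm with unit ball $\widehat B$. ∎

## 3 Analysis of the scheme

In the two lemmas below, $x\in S_\Delta$, and $f$ is $(\kappa,b)$-conditioned at level $2\Delta$ with norm $\|\cdot\|$. The quantities $\delta$, $E$, and $J$ are those of Search. Define the widths

$$R_i=\max_{y,z\in S_{2\Delta}}|y_i-z_i|>0.$$

Monotonicity of the norm gives $\|R_ie_i\|\le1$, where $e_i$ is the $i$th coordinate vector.

**Lemma 3.1** (Two-scale estimates). Suppose that $\langle\nabla f(x),u\rangle\le0$ and $E(u)\le2\delta$. Then

1. $\|u\|\le1/\lambda$, and $|u_i|\le R_i$ for all $i$;
2. $D_E(u+w,u)\le\delta/4$ if $\|w\|\le\eta$;
3. $D_E(u+w,u)\le\eta\delta/4$ if $|w|\le\eta|u|$;
4. $\|\nabla E(u)\|_*\le\Delta/16$.

*Proof.* We have $f(x+\lambda u)\le f(x)+E(u)/\eta\le f(x)+\Delta/18$. Thus $x+\lambda u\in S_{2\Delta}$. Since $\lambda\ge1$, this proves part 1 and shows that $x+u\in S_{2\Delta}$.

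By (3), $\kappa^{b-1}\eta^b=\eta/576$ and $\eta\lambda^b=1$. Definition 2.1 therefore gives

$$D_f(y+w,y)\le r^b\delta/8\qquad\text{for }y\in S_{2\Delta},\ \|w\|\le r\eta,\ 0\le r\le\lambda.$$

If $\|w\|\le r\eta$ with $r\le1$, it follows that

$$D_E(u+w,u)=D_f(x+u+w,\,x+u)+\eta D_f(x+\lambda u+\lambda w,\,x+\lambda u)\le r^b\delta/4.$$

Taking $r=1$ gives part 2. Taking $r=1/\lambda$ and using part 1 gives part 3.

Finally, $E\ge0$. So for $\|w\|\le\eta$,

$$0\le E(u-w)\le E(u)-\langle\nabla E(u),w\rangle+\delta/4.$$

Hence $\eta\|\nabla E(u)\|_*\le9\delta/4=\eta\Delta/16$. ∎

**Lemma 3.2** (Descent lemma). Suppose that $\Gamma^{-1}\le\sigma_i/R_i\le\Gamma$ for all $i$. Then Search$(x,p,\sigma,\Delta)$ returns a vector $u$ after $O(\eta^{-1}\log(\Gamma d/\eta))$ oracle calls. Moreover:

1. If $u$ is a step, then $f(x+u)\le f(x)-\delta$.
2. If $p=\nabla f(x)$ and $u$ is stalled, then $x\in S_{\Delta/2}$.
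3. If $p=0$, then $\eta R_i/(20d)\le|u_i|\le R_i$ for all $i$.

*Proof.* Let $u^t$ be the trial vector at the start of iteration $t$. Its coordinates never vanish or change sign, so $\langle\nabla f(x),u^t\rangle\le0$ and $p_iu_i^t=-|p_iu_i^t|$.

*Initialization.* If $|u_i|\le\eta R_i/d$ for all $i$, then $\|u\|\le\eta$. Part 2 of Lemma 3.1, applied at the origin, then gives $E(u)=D_E(u,0)\le\delta/4$. So there are at most $\log_2(2\Gamma d/\eta)$ halvings, and

$$|u_i^0|\ge\frac{\eta R_i}{2\Gamma^2d}.\tag{7}$$

*An invariant.* We claim that $J(u^t)\le\delta/2$ throughout. This holds at $t=0$ because $J(u^0)\le E(u^0)$. Suppose that it holds at $t$ and that $u^t$ is not returned as a step. Then

$$E(u^t)=J(u^t)-\tfrac12\langle p,u^t\rangle\le2\delta,$$

so Lemma 3.1 applies to $u^t$.

Put $r_i=u_i^t\,\partial_iJ(u^t)$. If an update is made, let $\xi_i=1$ when coordinate $i$ is shrunk and $\xi_i=-1$ otherwise. Thus $u_i^{t+1}=(1-\eta\xi_i)u_i^t$. The update rule ensures that $\xi_ir_i\ge r_i-\delta/(4d)$. Also $\sum_ir_i\ge J(u^t)$, because $J$ is convex and $J(0)=0$. Part 3 of Lemma 3.1 now gives

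$$J(u^{t+1})\le J(u^t)-\eta\sum_i\xi_ir_i+\frac{\eta\delta}4\le(1-\eta)J(u^t)+\frac{\eta\delta}2\le\frac\delta2.$$

*Running time.* Suppose that Search does not return at an iteration $t\ge1$. Then some coordinate $i$ has been shrunk fewer than $t/4$ times. Since $\eta\le1/4$,

$$R_i\ge|u_i^t|\ge(1+\eta)^{3t/4}(1-\eta)^{t/4}|u_i^0|\ge e^{\eta t/4}|u_i^0|.$$

By (7), $t\le4\eta^{-1}\log(2\Gamma^2d/\eta)$. Each iteration uses two oracle calls.

*Part 1.* A step requires $p=\nabla f(x)$. The invariant gives

$$f(x+u)-f(x)\le E(u)+\langle p,u\rangle=J(u)+\tfrac12\langle p,u\rangle\le-\delta.$$

*Part 2.* Whenever coordinate $i$ is shrunk at an iteration $s$,

$$|\partial_iE(u^s)|\ge\frac{|p_i|}2+\frac{\delta}{8d\,|u_i^s|}.\tag{8}$$

If Search stalls at iteration $t$, then (8) gives $|p|\le\frac8t\sum_{s<t}|\nabla E(u^s)|$. The dual norm is absolute, so part 4 of Lemma 3.1 implies $\|p\|_*\le\Delta/2$. Hence $f(x)-f_\star\le\langle p,x-x_\star\rangle\le\Delta/2$.

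*Part 3.* With $p=0$ the search must stall, and Lemma 3.1 gives the upper bound. Every coordinate has been shrunk at least once. Let $s$ be the last iteration at which coordinate $i$ is shrunk. Since $\|R_ie_i\|\le1$, we have $|\partial_iE(u^s)|\le\Delta/(16R_i)$. With (8), this gives $|u_i^s|\ge\eta R_i/(18d)$. The coordinate is then multiplied by $1-\eta$, and only grows afterwards. ∎

**Theorem 3.3.** Let $0<\varepsilon<\Delta_0$ and $f(x^0)-f_\star\le\Delta_0$. Suppose that $f$ is $(\kappa,b)$-conditioned at every level in $(2\varepsilon,2\Delta_0]$. Let $\Gamma_0=\max_i\max(R_i,1/R_i)$, where the $R_i$ are the widths of $S_{2\Delta_0}$. After $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ epochs, the method satisfies $f(x)-f_\star\le\varepsilon$. The number of oracle calls is

$$O\left(\frac1{\eta^2}\log\frac d\eta\cdot\Big\lceil\log_2\frac{\Delta_0}\varepsilon\Big\rceil+\frac1\eta\log\Gamma_0\right),\qquad\frac1\eta=576^{1/(b-1)}\kappa,$$

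with an absolute implied constant. The method uses $O(d)$ memory and $O(d)$ arithmetic operations per call.

*Proof.* Suppose that an epoch starts with $x\in S_\Delta$. By Lemma 3.2 it takes at most $\Delta/\delta=36/\eta$ steps, remains in $S_\Delta$, and ends in $S_{\Delta/2}$. The accuracy claim follows by induction.

The first search of the first epoch has $\Gamma=\Gamma_0$. After the first search of any epoch, $\sigma_i/R_i\in[\eta/(20d),1]$. By convexity,

$$x_\star+\tfrac12(S_{2\Delta}-x_\star)\subseteq S_\Delta\subseteq S_{2\Delta}.$$

So each width decreases by a factor of at most two between epochs. Every search after the very first therefore has $\Gamma\le20d/\eta$ and costs $O(\eta^{-1}\log(d/\eta))$ calls. There are at most $36/\eta+2$ searches per epoch. ∎

Combining this with Lemma 2.2 and Proposition 2.4 gives the following.

**Corollary 3.4.** Suppose that $f$ is $K$-balanced, or that $f$ is $C^2$ and satisfies (4), in which case put $K=2\sqrt\chi$. With $\kappa$ and $b$ taken from Section 2, and apart from the first search, the method halves its error bound every

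1. $O\big(m^8K^4\log(dmK)\big)$ calls, if $f$ is a polynomial of degree $m$;
2. $O\big(a^4K^4\log(daK)\big)$ calls, if $f$ is a sum of powers as in part 3 of Lemma 2.2;
3. $(CK/\alpha)^{2+2/\alpha}\log(2dK)$ calls, if $f$ has symmetry coefficient $\alpha>0$. Here $C$ is an absolute constant.

**Remark 1.** Knowledge of $\kappa$ can be avoided. Run copies with $\kappa=2^j$ for $j\ge1$, give copy $j$ a share of the calls proportional to $j^{-2}$, and keep the best point. Every overestimate of $\kappa$ is valid, so the number of calls grows by a factor $O(\log^2(2\kappa))$.

**Remark 2.** Theorem 3.3 also applies without a growth condition. Suppose that $f$ is $L$-smooth in an unknown absolute norm in which $S_{2\Delta_0}$ has diameter $R$. Then its hypothesis holds with $b=2$ and $\kappa=\max(1,LR^2/(4\varepsilon))$.

## 4 A lower bound

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. This includes oracles for derivatives of any order. We count the output of a method as one of its queries.

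**Theorem 4.1.** There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$, the following holds in some dimension $d\le\kappa^{33}$. For every randomized method with a local oracle, there is a differentiable convex $f:\mathbb R^d\to\mathbb R$ such that

1. $f$ is $(\kappa,2)$-conditioned at every level, and $f(0)-f_\star\le1$;
2. with probability at least $1/2$, each of the first $c\kappa^2/\log^2\kappa$ queries satisfies $f(x)-f_\star>1/3$.

The function consists of $T\approx\kappa/\log\kappa$ stages, which can only be discovered in order. To pass a stage, the method must separate one useful block of coordinates from $T$ decoys, and a query exposes only one decoy. Throughout, $T$ is a sufficiently large integer and implied constants are absolute.

### 4.1 The class of functions

We need a smooth maximum that is homogeneous and ignores arguments slightly below the largest. Put $\theta=1/(8T)$, $r=3+\log T$, and

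$$\Phi(u)=\sum_j\Big(\frac{(u_j-1+\theta)_+}{\theta}\Big)^r,\qquad\rho(z)=\inf\{t>0:\Phi(z/t)\le1\}.$$

We use $\rho$ with any number of nonnegative arguments up to $T^3$.

**Lemma 4.2.** The function $\rho$ is convex and nondecreasing, and $\max z\le\rho(z)\le\max z/(1-\theta)$. For $z\ne0$, deleting an argument with $z_j\le(1-\theta)\max z$ does not change $\rho(z)$. At such $z$, the function $\rho$ is $C^2$, with

$$\|\nabla\rho(z)\|_1\le2,\qquad h^\top\nabla^2\rho(z)h\le O(T\log T)\,\|h\|_\infty^2/\rho(z).$$

*Proof.* The function $\rho$ is the gauge of a downward closed convex neighborhood of $0$, so it is convex and nondecreasing. Let $u=z/\rho(z)$ and $y_j=(u_j-1+\theta)_+/\theta$. Then $\sum_jy_j^r=1$, so $1-\theta<\max u\le1$. This gives the bounds on $\rho$ and the deletion rule.

We have

$$\langle\nabla\Phi(u),u\rangle\ge\frac{r(1-\theta)}\theta\sum_jy_j^{r-1}\ge\frac r{2\theta}.$$

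The implicit function theorem shows that $\rho$ is $C^2$, with

$$\nabla\rho(z)=\frac{\nabla\Phi(u)}{\langle\nabla\Phi(u),u\rangle},\qquad h^\top\nabla^2\rho(z)h=\frac{\tilde h^\top\nabla^2\Phi(u)\tilde h}{\rho(z)\langle\nabla\Phi(u),u\rangle},$$

where $\tilde h=h-\langle\nabla\rho(z),h\rangle u$. Hence $\|\nabla\rho\|_1\le1/(1-\theta)\le2$ and $\|\tilde h\|_\infty\le3\|h\|_\infty$. By Hölder's inequality, $\sum_jy_j^{r-2}\le T^{6/r}\le e^6$. The last numerator is thus $O(r^2\theta^{-2}\|h\|_\infty^2)$, which proves the Hessian bound. ∎

Let $n=8T^{25}$ and $d=nT^8$. Independently assign each coordinate to at most one block $I_{s,j}$, where $1\le s\le T$ and $1\le j\le T+1$. Each block is chosen with probability $T^{-8}$. Put $U_s=\bigcup_jI_{s,j}$.

Call the assignment *typical* if all blocks have size in $[n/2,2n]$. By Chebyshev's inequality, this fails with probability at most $4T(T+1)/n$.

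Set $w_j=1-j/(2T)$ for $j\le T$ and $w_{T+1}=T^{-4}/100$. Define

$$z_{s,j}(x)=\sum_{i\in I_{s,j}}x_i^2,\qquad G_s(x)=\frac1{T^2\sqrt n}\sum_{i\in U_s}x_i,\qquad\nu(x)=\big(T^{-6}+T^{10}\|x\|_4^4\big)^{1/2},$$

and, for $1\le s\le T$,

$$c_s=\rho(\nu,\,w_1z_{s,1},\dots,w_{T+1}z_{s,T+1}),\qquad\phi_s=1-\frac s{2T}+c_s+(1-G_s)^2.$$

Let $\phi_0(x)=T^{-6}\|x\|_2^2+T^2\nu(x)$. Let $Z(x)$ be the list of all $w_jz_{s,j}(x)$, together with $T^{-6}\|x\|_2^2$ and $T^7\|x\|_4^2$. Then $N(x)=(\max Z(x))^{1/2}$ is an absolute norm, and

$$N(x)^2\le\max_{0\le s\le T}\phi_s(x).\tag{9}$$

For a typical assignment, let $x^\circ$ equal $T^2\sqrt n/|I_{s,T+1}|$ on each block $I_{s,T+1}$, and zero elsewhere. The objective is

$$f=\rho(\phi_0,\phi_1,\dots,\phi_{T+1}),\qquad\phi_{T+1}(x)=1.1+\tfrac1{10}\rho\big(Z(x-x^\circ)\big).$$

It is convex, since $\rho$ is convex and nondecreasing and all its arguments are convex. It is $C^2$ away from $x^\circ$. It is $C^1$ everywhere, because $\rho\circ Z$ is homogeneous of degree two.

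### 4.2 Conditioning of the functions

**Lemma 4.3.** For a typical assignment, $f_\star=f(x^\circ)=1.1$ and $f(0)\le2.1$. Also $N(x^\circ)^2\le1/50$, and $f$ is $(O(T\log T),2)$-conditioned at every level.

*Proof.* At $x^\circ$ we have $G_s=1$, $z_{s,j}=0$ for $j\le T$, and $z_{s,T+1}\le2T^4$. Moreover,

$$\|x^\circ\|_2^2\le2T^5,\qquad\|x^\circ\|_4^4\le8T^9/n=T^{-16}.$$

Thus $N(x^\circ)^2\le1/50$ and $\phi_s(x^\circ)\le1.03$ for $0\le s\le T$. The deletion rule gives $f(x^\circ)=\rho(1.1)=1.1$. Since $f\ge\phi_{T+1}$,

$$f(x)\ge1.1+N(x-x^\circ)^2/10.\tag{10}$$

At the origin every $\phi_s$ is at most $2$, so $f(0)\le2/(1-\theta)\le2.1$.

For smoothness, call a nonnegative function $\phi$ *tame* if, for all $x\ne x^\circ$ and all $h$,

$$\langle\nabla\phi(x),h\rangle^2\le O(1)\,\phi(x)N(h)^2,\qquad h^\top\nabla^2\phi(x)h\le O(T\log T)\,N(h)^2.$$

For $q\in\{2,4\}$, the function $\|y\|_q^2$ has directional derivative at most $2\|y\|_q\|h\|_q$ in absolute value. For $y\neq0$, its second directional derivative is at most $6\|h\|_q^2$. Therefore $w_jz_{s,j}$, $\nu$, $\phi_0$, and the entries of $Z(\cdot-x^\circ)$ are tame.

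By the Cauchy–Schwarz inequality on each block,

$$|G_s(h)|\le\sqrt2\,T^{-2}\sum_jw_j^{-1/2}N(h)\le15N(h).$$

So $(1-G_s)^2$ is tame as well.

Tameness is preserved by adding a nonnegative constant or another tame function. By Lemma 4.2 and the chain rule, it is also preserved by applying $\rho$ to tame functions. Here we use that each argument is at most the value of $\rho$. The formula for $f$ has bounded depth, so $f$ is tame.

It follows that $D_f(x+h,x)\le\frac L2N(h)^2$ with $L=O(T\log T)$, where segments through $x^\circ$ are handled by continuity. By (10), $S_\Delta$ has diameter at most one in the norm $N/(2\sqrt{10\Delta})$. Definition 2.1 thus holds with $\kappa=20L$. ∎

### 4.3 Lack of a faster method

*Proof of Theorem 4.1.* Index the first $T^2$ queries by the pairs $(s,j)\in\{1,\dots,T\}^2$ in lexicographic order. Form $f_{s,j}$ from the formula for $f$ by deleting $\phi_{s+1},\dots,\phi_{T+1}$, and by deleting from $c_s$ the arguments $w_{j'}z_{s,j'}$ with $j'>j$. This function is defined for every assignment.

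Consider the simulated run in which query $(s,j)$ is answered using $f_{s,j}$. We show that, with high probability, it equals the run on $f$ and stays far from optimal.

*Concentration.* Let $\mathcal F_{s,j}$ be generated by the method's random seed, all blocks of the stages before $s$, the set $U_s$, and the blocks $I_{s,1},\dots,I_{s,j-1}$. The simulated query $x$ with index $(s,j)$ is $\mathcal F_{s,j}$-measurable.

Given $\mathcal F_{s,j}$, the remaining assignments are independent. Each remaining coordinate of $U_s$ is uniform among $I_{s,j},\dots,I_{s,T+1}$. Each coordinate outside $U_1\cup\dots\cup U_s$ falls in a given block of a later stage with probability at most $2T^{-8}$.

Every $z_{s',j'}(x)$ therefore has conditional variance at most $\|x\|_4^4\le T^{-10}\nu(x)^2$. It deviates from its conditional mean by more than $\nu(x)/T^2$ with probability at most $T^{-6}$. Take a union bound over all queries and blocks. With probability at least $1/2$, the assignment is typical and the following hold at every query $x$, where $(s,j)$ is its index:

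$$z_{s,j'}\le z_{s,j}+2\nu/T^2\qquad\text{for }j'>j,\tag{11}$$

$$z_{s',j'}\le2T^{-8}\|x\|_2^2+\nu/T^2\le2\phi_0/T^2\qquad\text{for }s'>s\text{ and all }j'.\tag{12}$$

Work on this event and fix one query. All functions below are evaluated at it. For every stage $s'$, the Cauchy–Schwarz inequality gives

$$G_{s'}^2\le2(T+1)^2T^{-4}\max_{j'}z_{s',j'}\le3T^{-2}\max_{j'}z_{s',j'}.\tag{13}$$

*Later blocks of the current stage are invisible.* Let $m_0=\max(\nu,w_jz_{s,j})>0$. For $j'>j$ we have $w_{j'}/w_j\le1-1/(2T)$. By (11),

$$w_{j'}z_{s,j'}\le\Big(1-\frac1{2T}+\frac2{T^2}\Big)m_0<(1-\theta)m_0.\tag{14}$$

*The current stage is not passed.* We have $z_{s,j'}\le2c_s$ for $j'\le T$, and (11) gives $z_{s,T+1}\le3c_s$. By (13), $|G_s|\le3\sqrt{c_s}/T$. With $\beta=2-s/(2T)$, this yields

$$\phi_s\ge\beta+c_s-6\sqrt{c_s}/T\ge\beta-9/T^2\ge1.49.\tag{15}$$

*Later stages are invisible.* Let $m_1=\max(\phi_0,\dots,\phi_s)\ge1.49$, and let $s<s'\le T$. By (12) and (13), $c_{s'}\le3m_1/T^2$ and $G_{s'}^2\le6m_1/T^4$. Using $\beta\le2$ and $\beta\le m_1+9/T^2$, we obtain

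$$\phi_{s'}\le\beta-\frac1{2T}+\frac{9m_1}{T^2}\le\Big(1-\frac1{4T}+\frac{18}{T^2}\Big)m_1<(1-\theta)m_1.\tag{16}$$

Now (9) gives $N(x)^2\le m_1$, and so

$$\phi_{T+1}\le1.1+\frac{2(m_1+1/50)}{10(1-\theta)}\le1.11+0.21\,m_1\le0.96\,m_1<(1-\theta)m_1.\tag{17}$$

The inequalities (14), (16), and (17) are strict, so they persist near $x$. By the deletion rule, $f=f_{s,j}$ in a neighborhood of $x$. By induction and locality of the oracle, the simulated and true runs coincide. By (15) and Lemma 4.3, each of the $T^2$ queries has $f(x)-f_\star\ge0.39$.

Averaging over assignments gives a fixed typical assignment for which this happens with probability at least $1/2$ over the seed. Finally, take $T=\lfloor c'\kappa/\log\kappa\rfloor$, with $c'$ small enough that Lemma 4.3 gives condition number at most $\kappa$. Then $d=8T^{33}\le\kappa^{33}$. ∎

## 5 Power function examples

### 5.1 Sums of power functions

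The separating class of [15] consists of the functions $\|Ax-c\|_2^a$, up to scaling. Consider instead

$$f(x)=\langle q,x\rangle+\sum_j\|A_jx_{I_j}-c_j\|_2^{a_j},\qquad2\le a_j\le a.$$

The index sets $I_j$ cover the coordinates and may overlap. Each $A_j$ is injective, with ratio of extreme singular values at most $\tau$.

On its own coordinates, the Hessian of each term lies between $tI$ and $(a-1)\tau^2tI$ for some $t\ge0$ depending on $x$. Summing shows that (4) holds with $\chi=(a-1)\tau^2$. By Corollary 3.4, an epoch costs $O(a^6\tau^4\log(da\tau))$ calls. This does not depend on the number of terms or on their scales, centers, and overlaps.

### 5.2 Power Laplacians on graphs

Take a graph without isolated vertices, with arbitrary edge weights $\omega_{ij}>0$. For $a\ge2$ and $0<\gamma\le1$, let

$$f(x)=\langle q,x\rangle+\sum_{ij}\omega_{ij}\big(|x_i-x_j|^a+\gamma|x_i|^a+\gamma|x_j|^a\big).$$

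Consider an edge with $|x_i|\ge|x_j|$, and let $H$ be the Hessian of its term. We have

$$|x_i-x_j|^{a-2}\le2^{a-2}|x_i|^{a-2},\qquad v_i^2+v_j^2\le2(v_i-v_j)^2+3v_i^2.$$

These give $\gamma2^{-a}\operatorname{diag}H\preceq H\preceq2\operatorname{diag}H$. So (4) holds with $\chi=2^{a+1}/\gamma$. For fixed $a$ and $\gamma$, an epoch costs $O(\log d)$ calls on every weighted graph.

### 5.3 Lack of a sign-symmetric reference function

Let $f(x)=\|A(x-x_\star)\|_a^a$ with $a>2$. Suppose that $\|v\|\le\|Av\|_a\le K\|v\|$ for some absolute norm. Then $f$ is $K$-balanced, and Corollary 3.4 applies.

Such functions can violate both of the derivative conditions considered above. Take $f(x)=|x_1|^a+|x_2-x_1|^a$, for which $K=4$ is valid. Its Hessian at $(0,1)$ is singular and not diagonal, so (4) fails for every $\chi$.

Its conjugate is a multiple of $|p_1+p_2|^{a'}+|p_2|^{a'}$, where $a'=a/(a-1)<2$. As $t\to0$,

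$$D_{f^*}\big((1+t,-1),(1,-1)\big)=\Theta(|t|^{a'}),\qquad D_{f^*}\big((1+t,1),(1,1)\big)=O(t^2).$$

For any sign-symmetric $k$, the two corresponding values of $D_k$ are equal. Hence no such $k$ satisfies the two-sided dual relative conditions of [15], while the method of Section 1.1 converges linearly on $f$.
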